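\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cz}{\mathcal{C}_0}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textbf{\textsc{Optimal Thresholds for Jump Detection\\ under Leverage and Rough Volatility}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the threshold that minimizes the expected number of jump misclassifications for a jump diffusion whose drift, volatility, and jump intensity may depend on the driving noise. Figueroa-L\'opez, Li, and Nisen obtained a second-order approximation of this threshold for deterministic coefficients. We prove that it remains valid under arbitrary leverage, rough volatility, and self-exciting jump arrivals, and we find the best possible exponent of the remainder. For smooth models, we characterize the optimal threshold up to any power of the sampling interval and obtain the next term in closed form. This term shows that leverage of either sign raises the threshold. Finally, for constant jump intensity, we construct a data-driven threshold whose excess number of misclassifications has the minimax rate in the time horizon.
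\end{abstract}

\section{Introduction}

This work concerns the detection of the jumps of a process
\begin{equation}\label{model}
X_t:=\int_0^t\gamma_u\,du+\int_0^t\sigma_u\,dW_u+\sum_{j=1}^{N_t}\zeta_j=:X^c_t+J_t
\end{equation}
from observations at the times $0,h,2h,\dots$. Here $W$ is a Wiener process, $N$ is a counting process with intensity $\lambda$, and the $\zeta_j$ are i.i.d.\ with density $f$. The standard tool is the thresholding method (Mancini, 2009), which declares a jump whenever an increment exceeds a level $B$ in absolute value. The level can be chosen to minimize the mean-square error of the truncated realized variance, as in Figueroa-L\'opez and Mancini (2019), or the expected number of misclassified increments, which is our criterion.

For L\'evy processes, Figueroa-L\'opez and Nisen (2013) showed that the best level under the latter criterion is asymptotic to $\sqrt{3\sigma^2h\log(1/h)}$. The sharpest result known to us is due to Figueroa-L\'opez, Li, and Nisen (2018, Theorems 2.1 and 2.2), hereafter FLN. They assume that $\gamma,\sigma,\lambda$ are deterministic and that $f$ is $C^1$ on each side of the origin. They prove that the loss is quasi-convex and that its minimizer satisfies
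\begin{equation}\label{FLN}
B^*=\sqrt h\,\bar\sigma\Big[3\log(1/h)-2\log\big(\sqrt{2\pi}\,\Cz\,\bar\sigma\bar\lambda\big)\Big]^{1/2}+o(h^{\frac12+\alpha}),\qquad \alpha<1/2,
\end{equation}
where $\bar\sigma^2$ and $\bar\lambda$ are local averages and $\Cz=(f(0+)+f(0-))/2$. Random coefficients are covered only by conditioning on their whole paths, which requires them to be independent of the noise. This excludes the leverage effect, although the simulations in FLN suggest that the restriction is not essential.

The difficulty in removing it is that the threshold lies where the standardized continuous increment has a density of order $h^{3/2}$. To locate it, one needs that density with a small \emph{relative} error. The small-time density expansion of El Euch, Fukasawa, Gatheral, and Rosenbaum (2019) allows leverage and a volatility of regularity $H\le1/2$, but its absolute error $o(h^{2H})$ is too large for this purpose. See also Chong and Todorov (2022) for expansions of characteristic functions.

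We improve the result of FLN in three ways. First, we prove \eqref{FLN} with no restriction on the dependence among $W$, $\gamma$, $\sigma$, and $\lambda$. The range of exponents becomes $\alpha<\min\{H,\beta/2\}$, where $\beta$ is the H\"older exponent of $f$ at $0\pm$. This range cannot be enlarged, and for Brownian-driven volatility and $\beta=1$ it is the full range in \eqref{FLN}. Second, for a class of models including the Heston and rough Bergomi models, we determine $B^*$ up to $O(h^m)$ for every $m$. For smooth $f$, the first correction to \eqref{FLN} is a positive leverage term of order $h^{1/2+2H}\log^{5/2}(1/h)$. Third, we quantify how well \eqref{FLN} can be learned from data. On a horizon $T$, the normalized excess loss has minimax order $T^{-2\beta/(2\beta+1)}$ as $h\to0$, and an explicit plug-in threshold attains it.

Several of our tools have precedents. The density estimate is of parametrix type and borrows the idea of freezing the volatility near the terminal time from Fournier and Printems (2010). See Romito (2018) for developments of that idea, and Kusuoka (2017) for Gaussian bounds for path-dependent equations. Expansions of laws of Wiener functionals to all orders go back to Watanabe (1987). The polynomial in our closed-form correction is the classical Edgeworth polynomial, computed for stochastic volatility models by El Euch et al.\ (2019). Comparisons of data-driven thresholds with the Bayes threshold in sparse mixtures appear in Bogdan et al.\ (2011) and Neuvial and Roquain (2012).

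Section \ref{s2} sets up the framework and gives the second-order theory. Higher-order approximations are obtained in Section \ref{s3}, and the data-driven threshold is studied in Section \ref{s4}. Section \ref{s5} concludes. All proofs are in the Appendix.

\section{The Optimal Threshold under Leverage}\label{s2}

\subsection{The Framework and Assumptions}

We consider \eqref{model} with a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. The process $W$ is an $\{\mathcal F_t\}$-Wiener process, $\gamma$, $\sigma$, and $\lambda\ge0$ are predictable, and $N$ is an adapted counting process with compensator $\int_0^\cdot\lambda_u\,du$. The jump sizes $\zeta_j$ are independent of $\mathcal F_\infty$.

Fix an interval $[t,t+h]$ with $h<1$ and write $\Delta U:=U_{t+h}-U_t$. We work under a regular conditional probability $\Px_t$ given $\mathcal F_t$, with expectation $\Ex_t$ and norms $\|\cdot\|_p$. Thus, $\mathcal F_t$-measurable quantities are treated as constants. Let $H\in(0,1/2]$, $\beta\in(0,1]$, and finite constants $K_1,K_2,\dots$ be given.

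\begin{assumption}\label{A1}
On $[t,t+h]$ we have $\sigma_u=a_u\xi_u$, where the function $a$ is $\mathcal F_t$-measurable, $K_1^{-1}\le a\le K_1$, and $\xi$ is a continuous adapted process with $\xi_t=1$. For all $p\in\mathbb N$ and $r,u\in[t,t+h]$,
\[
\|\xi_u-\xi_r\|_p\le K_p|u-r|^H,\qquad
\Big\|\sup_{[t,t+h]}(|\gamma|+|\sigma|+\lambda)\Big\|_p\le K_p,\qquad
\bar\lambda:=\frac1h\,\Ex_t\int_t^{t+h}\lambda_u\,du\ge K_1^{-1}.
\]
If $f(0+)=f(0-)$, the identity $\sigma=a\xi$ is only required up to the first jump of $N$ after $t$.
\end{assumption}

\begin{assumption}\label{A2}
We have $f\le K_1$, $|f(z)-f(0\pm)|\le K_1|z|^\beta$ for $\pm z>0$, and $\Cz\ge K_1^{-1}$.
\end{assumption}

The setting of FLN is contained in the case $\xi\equiv1$, $H=1/2$, $\beta=1$. The factor $a$ needs no regularity and can carry a seasonal pattern or the memory of a rough volatility. The factor $\xi$ can be any adapted functional of $W$ and other noises with the stated moments. The intensity may be self-exciting, and the last sentence of Assumption \ref{A1} allows the volatility to jump together with $X$.

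For a fixed weight $w>0$, the loss of the threshold $B\ge0$ is
\[
L_{t,h}(B):=\Px_t(|\Delta X|>B,\ \Delta N=0)+w\,\Px_t(|\Delta X|\le B,\ \Delta N\ne0).
\]
For deterministic coefficients this is the loss of FLN. We call any global minimizer $B^*_{t,h}$ an \emph{optimal threshold}. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
R:=\log(1/h),\qquad \bar\sigma^2:=\frac1h\,\Ex_t\int_t^{t+h}a_u^2\xi_u^2\,du,\qquad s:=\bar\sigma\sqrt h,\qquad Y:=\frac{\Delta X^c}{s}.
\]
The second-order threshold is $B^{*2}_{t,h}:=sx$, where
\begin{equation}\label{defx}
x:=\Big[3R-2\log\big(\sqrt{2\pi}\,w\,\Cz\bar\sigma\bar\lambda\big)\Big]^{1/2},\qquad\text{that is,}\qquad \phi(x)=w\,\Cz\bar\lambda hs .
\end{equation}
All statements are for sufficiently small $h$. Constants depend only on $w$ and on the constants and exponents in the hypotheses, so the results are uniform in $t$ whenever the hypotheses are. A quantity is \emph{negligible}, written $O(h^\infty)$, if it is $O(h^m)$ for every $m$.

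\subsection{Optimal Threshold and Its Second-Order Approximation}

We begin with the shape of the loss when the price has some noise of its own.

\begin{theorem}[\textbf{Quasi-Convexity under Leverage}]\label{T1}
Let Assumptions \ref{A1}--\ref{A2} hold with $\sigma=a\xi$ on all of $[t,t+h]$. Suppose that $W=\rho W'+\sqrt{1-\rho^2}\,W''$ with $|\rho|<1$, where $W',W''$ are $\{\mathcal F_t\}$-Wiener processes and, under $\Px_t$, $W''$ is independent of $(W',\gamma,\sigma,N)$. Then the optimal threshold exists and is unique. Moreover, for some $b_0>0$ not depending on $h$, the loss is strictly decreasing on $[0,B^*_{t,h}]$ and strictly increasing on $[B^*_{t,h},b_0]$.
\end{theorem}

Our main result needs no such decomposition of $W$. Put $S(z):=z-1-\log z$.

\begin{theorem}[\textbf{The Optimal Threshold under Arbitrary Leverage}]\label{T2}
Let Assumptions \ref{A1}--\ref{A2} hold and let $0<\alpha<\min\{H,\beta/2\}$.
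\begin{enumerate}[(a)]
\item Optimal thresholds exist, and each of them satisfies
\[
B^*_{t,h}=\sqrt h\,\bar\sigma\Big[3\log(1/h)-2\log\big(\sqrt{2\pi}\,w\,\Cz\bar\sigma\bar\lambda\big)\Big]^{1/2}+O(h^{\frac12+\alpha}).
\]
\item Uniformly for $|y-x|\le1$,
\begin{equation}\label{excess}
L_{t,h}(sy)-L_{t,h}(B^*_{t,h})=\frac{2\phi(x)}{x}\left[\big(1+O(1/x)\big)\,S\!\left(\frac{\phi(y)}{\phi(x)}\right)+O(h^\alpha)\right].
\end{equation}
For all other $y\ge0$, the left-hand side is at least $\phi(x)$.
\item If $f(0+)=f(0-)$, then $L_{t,h}(B^*_{t,h})=2\big(x\phi(x)+1-\Phi(x)\big)(1+O(h^\alpha))$. Furthermore, uniformly over measurable $F:\mathbb R\to[0,1]$,
\[
\Ex_t[F(\Delta X);\Delta N=0]+w\,\Ex_t[1-F(\Delta X);\Delta N\ne0]\ \ge\ L_{t,h}(B^{*2}_{t,h})-O(h^{\frac32+2\alpha}).
\]
\end{enumerate}
\end{theorem}

Since the range of $\alpha$ is open, part (a) contains \eqref{FLN}. Part (b) measures the value of the second-order term. For the first-order threshold $s\sqrt{3R}$, the argument of $S$ is $(\sqrt{2\pi}\,w\,\Cz\bar\sigma\bar\lambda)^{-1}$, so its excess loss is in general of order $h^{3/2}/\sqrt R$. Part (c) covers asymmetric rules and the randomized rules proposed for future study in Section 6 of FLN. None of them improves on $B^{*2}_{t,h}$ at that order.

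The next result shows the limits of the two theorems.

\begin{proposition}\label{P}
Take $t=0$ and $\gamma\equiv0$, and let $N$ be a unit-rate Poisson process independent of $(W,\sigma)$. Except in (ii), let $f=\phi$.
\begin{enumerate}[(i)]
\item If $\sigma_u=1+u^{H-1}W_u^2$, then Assumption \ref{A1} holds and $B^*_{0,h}-B^{*2}_{0,h}\sim h^{\frac12+H}(3R)^{3/2}/(H+2)$.
\item If $\sigma\equiv1$, $f$ is bounded, $f(0)>0$, and $f(z)=f(0)+|z|^\beta$ near $0$, then $B^*_{0,h}-B^{*2}_{0,h}\sim-h^{\frac12+\frac\beta2}(3R)^{(\beta-1)/2}/f(0)$.
\item If $\sigma$ switches from $1$ to $c>1$ at an independent unit exponential time, then $B^*_{0,h}\sim\sqrt{\max\{3,c^2\}\,hR}$.
\item If $\sigma=e^{W'}$ for a Wiener process $W'$ independent of $W$, then $L_{0,h}$ is not quasi-convex on $[0,\infty)$.
\end{enumerate}
\end{proposition}

By (i) and (ii), the exponent $\min\{H,\beta/2\}$ is sharp. By (iii), even the first-order formula can fail if the volatility jumps on its own. By (iv), one cannot take $b_0=\infty$ in Theorem \ref{T1}.

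\section{Higher-Order Approximations of the Optimal Threshold}\label{s3}

\subsection{Assumptions on the Coefficients}

To go further, we ask that the coefficients have stochastic Taylor expansions. Let $\mathbf W$ consist of the increments after time $t$ of a multidimensional $\{\mathcal F_t\}$-Wiener process with first component $W$. Let $\mathcal P_j$ be the sum of its Wiener chaoses of orders $0,\dots,j$.

\begin{assumption}\label{A3}
On $[t,t+h]$, $\sigma=a\xi$ and the processes $\gamma,\xi,\lambda$ are adapted to $\mathbf W$. Given $\mathbf W$, $N$ is a Poisson process with intensity $\lambda$. For all $j\ge1$ and $u\in[t,t+h]$, each of $\gamma_u,\xi_u,\lambda_u$ is within $K_jh^{jH}$ of $\mathcal P_{j-1}$ in $L^2(\Px_t)$.
\end{assumption}

For smooth diffusion models, the last condition holds with $H=1/2$ by the It\^o--Taylor formula. This includes the Heston model with $\sigma_t>0$, because smoothing the square root near zero changes the coefficients only on an event of negligible probability. For the rough Bergomi model, $\xi_u=\exp(\varsigma\int_t^u(u-r)^{H-1/2}dW'_r)$, and the condition follows by expanding the exponential. Perfect correlation between price and volatility is allowed.

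\subsection{Approximation to Every Order}

Let $\He_j:=(-1)^j\phi^{(j)}/\phi$ be the Hermite polynomials, and define
\[
\mu_j:=\Ex_t\He_j(Y),\qquad \mu_{j,k}:=\Ex_t[\He_j(Y);\Delta N=k],\qquad
\phi^D_k(z):=\frac{\phi(z/s)}{s}\sum_{j=0}^D\frac{\mu_{j,k}}{j!}\He_j(z/s).
\]

\begin{theorem}[\textbf{Characterization to Every Order}]\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold. For every $m$ there is $D_0$ such that, for each fixed $D\ge D_0$, the equation
\begin{equation}\label{fixed}
\phi^D_0(B)+\phi^D_0(-B)=w\sum_{k=1}^D\big[\phi^D_k*f^{*k}(B)+\phi^D_k*f^{*k}(-B)\big]
\end{equation}
has exactly one solution with $|B/s-x|\le1/x$, and every optimal threshold is within $O(h^m)$ of it. If $f$ is also $C^2$ near the origin, then
\begin{equation}\label{third}
B^*_{t,h}=\sqrt h\,\bar\sigma\left[x+\frac{\mu_3^2}{72}\frac{\He_6(x)}{x}+\frac{\mu_4}{24}\frac{\He_4(x)}{x}+O\big(h^{\frac12+H}x+h^{3H}\big)\right],
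\end{equation}
where $\mu_3=O(h^H)$ and $\mu_4=O(h^{2H})$.
\end{theorem}

Thus, to any order, the coefficients enter only through finitely many moments. The dominant correction in \eqref{third} comes from the skewness, and hence from leverage.

\begin{corollary}\label{C}
Under the conditions for \eqref{third}, suppose that $a$ is continuous at $t$ and that
\[
\xi_u=1+\varsigma\int_t^u(u-r)^{H-1/2}dW'_r+o(h^H)\quad\text{in }L^2,\text{ uniformly on }[t,t+h].
\]
Here $W'$ is a Wiener process in the linear span of $\mathbf W$, with correlation $\rho\in[-1,1]$ with $W$. If $\rho\varsigma\ne0$, then
\[
B^*_{t,h}-B^{*2}_{t,h}\sim\frac{\sigma_t\,\rho^2\varsigma^2}{2(H+\frac12)^2(H+\frac32)^2}\;h^{\frac12+2H}\big(3\log(1/h)\big)^{5/2}.
\]
\end{corollary}

For the Heston model with volatility-of-variance parameter $\upsilon$, we have $H=1/2$ and $\varsigma=\upsilon/(2\sigma_t)$, so the constant equals $\rho^2\upsilon^2/(32\sigma_t)$.

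\section{A Data-Driven Implementation of the Optimal Threshold}\label{s4}

We now observe $X$ at $t_i=ih$, $0\le i\le n$, with $T=nh\ge1$, and write $\Delta_iX:=X_{t_i}-X_{t_{i-1}}$. A \emph{sequential rule} $\mathbf B$ applies to $\Delta_{i+1}X$ a threshold $B_i$ computed from $X_{t_0},\dots,X_{t_i}$. Conditioning on past jump sizes, in addition to $\mathcal F_{t_i}$, does not change the loss. Hence the weighted expected number of misclassifications is $\sum_i\Ex L_{t_i,h}(B_i)$. We compare it with that of an oracle who knows the model and $\mathcal F_{t_i}$:
\[
\mathcal E(\mathbf B):=\frac{\sqrt R}{T\sqrt h}\sum_{i=0}^{n-1}\Ex\Big[L_{t_i,h}(B_i)-\inf_BL_{t_i,h}(B)\Big].
\]
By \eqref{excess}, $\mathcal E$ is in general of order one for the first-order threshold, even when $\sigma$ is known.

\begin{assumption}\label{A4}
The intensity $\lambda$ is constant, $|\gamma|\le K_1$, and $K_1^{-1}\le\sigma,\lambda\le K_1$. The process $\sigma$ is continuous, and $\Ex|\sigma_u-\sigma_r|^p\le K_p^p|u-r|^{pH}$ for all $p\in\mathbb N$ and $r,u\ge0$.
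\end{assumption}

Leverage is again unrestricted. Let $k:=\lceil h^{-1/2}\rceil$ and $b_i:=\max\{t_i^{-1/(2\beta+1)},h^{1/4}\}$. For $i\ge k$, put
\[
\hat\sigma_i^2:=\frac1{kh}\sum_{j=i-k+1}^i\min\{(\Delta_jX)^2,hR^2\},\qquad
\tilde\nu_i:=\frac{1+\#\{j\le i:\ b_i<|\Delta_jX|\le2b_i\}}{2b_it_i}.
\]
We estimate $\nu:=\lambda\Cz$ by $\hat\nu_i$, defined as the point of $[1/R,R]$ nearest to $\tilde\nu_i$ if $t_i\ge1$, and as $1$ otherwise. Finally, set $\hat B_i:=\sqrt h\,R$ if $i<k$ or $\hat\sigma_i=0$, and otherwise
\[
\hat B_i:=\sqrt h\,\hat\sigma_i\Big[3R-2\log\big(\sqrt{2\pi}\,w\,\hat\nu_i\hat\sigma_i\big)\Big]^{1/2}.
\]
This rule uses $\beta$, but neither $H$ nor the constants $K_p$.

\begin{theorem}[\textbf{Minimax Excess Loss}]\label{T4}
Let $\mathcal M$ be the class of models satisfying Assumptions \ref{A2} and \ref{A4} with given constants, where $K_1\ge6$. There are $c,C,h_0>0$ such that, for all $h\le h_0$ and $T\ge1$,
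\[
c\,T^{-\frac{2\beta}{2\beta+1}}-Ch^c\ \le\ \inf_{\mathbf B}\sup_{\mathcal M}\mathcal E(\mathbf B)\ \le\ \sup_{\mathcal M}\mathcal E(\hat{\mathbf B})\ \le\ C\,T^{-\frac{2\beta}{2\beta+1}}+Ch^c,
\]
where the infimum is over all sequential rules.
\end{theorem}

In particular, $\mathcal E(\hat{\mathbf B})\to0$ whenever $h\to0$ and $T\to\infty$, at any relative speed. On a fixed horizon, no sequential rule achieves this uniformly over $\mathcal M$.

\section{Conclusion and Future Work}\label{s5}

We have shown that the second-order threshold does not rely on independence between the coefficients and the noise, and that its accuracy is governed by the regularity of the volatility and of the jump density. In smooth models, leverage appears in the next term. For constant intensity, the gain over the first-order threshold can be obtained from data as the horizon grows.

Two restrictions remain throughout: the jumps have finite activity, and their sizes do not feed back into the coefficients. It would also be of interest to adapt to $\beta$ in Theorem \ref{T4}, and to find the exact dependence of the minimax excess loss on $h$.

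\appendix
\section{Proof of the Main Results}

We write $g_v$ for the $N(0,v)$ density and $\ell(y):=L_{t,h}(sy)$. Note that $x\sim\sqrt{3R}$, $\phi(x)\asymp h^{3/2}$, $e^x=h^{-o(1)}$, and $\phi(R)$ is negligible.

Besides the Burkholder--Davis--Gundy (BDG) inequality, we use two facts from Revuz and Yor (1999). A continuous local martingale with $M_0=0$ and $\langle M\rangle_1\le c$ satisfies the exponential inequality $\Px(|M_1|\ge y)\le2e^{-y^2/(2c)}$. By Kolmogorov's criterion and scaling, the moment bounds on $\xi$ imply that, for $\alpha<H$, its $\alpha$-H\"older seminorm on $[t,t+h]$ satisfies
\begin{equation}\label{kolm}
\big\|[\xi]_\alpha\big\|_p=O(h^{H-\alpha})\quad\text{for every }p.
\end{equation}

We start with the density estimate. Its proof predicts the remaining variance by the variance accumulated over the preceding window of equal length.

\begin{lemma}\label{L1}
Let $\alpha\in(0,1/2]$ and $U_u=\int_0^ub_r\,dr+M_u$ on $[0,1]$, where $M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle_u=\int_0^uv_r\,dr$. Let $\tau>0$ be a stopping time such that $\mathbf 1_{\{\tau\le u\}}-\int_0^{u\wedge\tau}k_r\,dr$ is a martingale. Suppose that $b,v,k$ are progressively measurable and that, for a constant $\eta$,
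\[
v_0=1,\qquad|v_u-v_r|\le\eta|u-r|^\alpha,\qquad|b|\le\eta,\qquad0\le k\le\eta.
\]
There is $C=C(\alpha)$ such that, if $y_0\ge1$ and $C\eta y_0^2\le1$, then $\Px(U_1\in\cdot\,,\tau>1)$ has a density $p_1$ with $|p_1-\phi|\le C\eta y_0^2\,\phi$ on $[-y_0,y_0]$.
\end{lemma}

\begin{proof}
Set $v=1$ at negative times. Fix $r\in(0,1]$ and let $A_u:=\int_{2u-r}^uv_z\,dz$ for $0\le u\le r$. This process is adapted and $C^1$, with
\[
A_0=r,\qquad A_r=0,\qquad|A_u-(r-u)|\le\eta(r-u),\qquad A_u'+v_u=2(v_u-v_{2u-r}).
\]
For $\psi\in C_c^\infty$, apply It\^o's formula to $\mathbf 1_{\{u<\tau\}}(\psi*g_{A_u})(U_u)$ and use $\partial_Ag_A=g_A''/2$. This gives
\begin{equation}\label{duh}
\Ex[\psi(U_r);\tau>r]=\int\psi g_r+\int_0^r\Ex\Big[\int\psi(y)\Gamma_u(y-U_u)\,dy;\ \tau>u\Big]du,
\end{equation}
where $\Gamma_u:=(v_u-v_{2u-r})g''_{A_u}-b_ug'_{A_u}-k_ug_{A_u}$.

Put $c:=1+y_0^{-2}$. We may assume $4\eta y_0^2\le1$, so that $1-A_u/(c(r-u))\ge3/(8y_0^2)$. Therefore
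\[
g_{A_u}(z)\le2\exp\Big(-\frac{3z^2}{16y_0^2A_u}\Big)\,g_{c(r-u)}(z).
\]
Also, $|g_A^{(j)}(z)|\le A^{-j/2}(1+z^2/A)g_A(z)$ for $j=0,1,2$. Since $\alpha\le1/2$, it follows that
\[
|\Gamma_u|\le\kappa\,\alpha(r-u)^{\alpha-1}g_{c(r-u)},\qquad\kappa:=C_1(\alpha)\,\eta y_0^2.
\]
The bound is integrable in time and space. By Fubini's theorem in \eqref{duh}, $\Px(U_r\in\cdot\,,\tau>r)$ has a density $p_r(y)$, jointly measurable in $(r,y)$, and
\begin{equation}\label{volt}
|p_r-g_r|\le\kappa(\mathcal Kp)_r,\qquad(\mathcal Kp)_r:=\int_0^r\alpha(r-u)^{\alpha-1}\,p_u*g_{c(r-u)}\,du.
\end{equation}
The operator $\mathcal K$ is positive and does not increase $\sup_r\|\cdot\|_{L^1}$. It maps $(g_{cr})_r$ to $(r^\alpha g_{cr})_r$, and $g_r\le\sqrt2\,g_{cr}$. If $\kappa\le1/2$, iterating \eqref{volt} gives $p_r\le3g_{cr}+\kappa^n(\mathcal K^np)_r$ for all $n$. The last term tends to zero in $L^1$, so $p_r\le3g_{cr}$ a.e. Inserting this in \eqref{volt} yields $|p_1-\phi|\le3\kappa g_c$. Finally, $g_c\le2\phi$ on $[-y_0,y_0]$.
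\end{proof}

\begin{lemma}\label{L2}
Under the hypotheses of Theorem \ref{T2}, put $\delta:=h^\alpha$.
\begin{enumerate}[(i)]
\item The measure $\Px_t(Y\in\cdot\,,\Delta N=0)$ is at negligible total variation distance from a measure whose density $p$ equals $(1+O(\delta))\phi$ on $[-R,R]$ and vanishes elsewhere. If $\sigma=a\xi$ on all of $[t,t+h]$, then $\Px_t(|Y|\ge y)\le Ce^{-y^2/2}+O(h^\infty)$ for $0\le y\le R$.
\item The measure $\Px_t(\Delta X/s\in\cdot\,,\Delta N\ne0)$ has a density $q\le C\phi(x)$. Moreover,
\[
wq(\pm y)=\phi(x)\big(f(0\pm)/\Cz+O(\delta)\big)
\]
for $x-1\le y\le R$, and for $0\le y\le R$ if $f(0+)=f(0-)$.
\item The function $G(y):=w(q(y)+q(-y))-p(y)-p(-y)$ is at most $-\delta\phi(x)$ on $[0,x-\delta]$, at least $\delta\phi(x)$ on $[x+\delta,R]$, and nonnegative beyond $R$. On $[x-1,x+1]$,
\[
G(y)=2(\phi(x)-\phi(y))+O(\delta e^x\phi(x)).
\]
\end{enumerate}
\end{lemma}

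\begin{proof}
(i) Take $\alpha'\in(\alpha,H)$ and $\epsilon:=1/2-\alpha'$. We modify the model as follows. Stop $\xi$ when its running $\alpha'$-H\"older seminorm first exceeds $1$, and replace $\sigma$ by $a$ times the stopped process. By continuity, the stopped process has seminorm at most $1$. Replace $\gamma$ by $\gamma\mathbf 1_{\{|\gamma|\le h^{-\epsilon}\}}$, and $dN$ by $\mathbf 1_{\{\lambda\le h^{-\epsilon}\}}dN$. By \eqref{kolm}, Assumption \ref{A1}, and Markov's inequality, outside an event of negligible probability this changes neither $\Delta N$ nor $\Delta X^c\mathbf 1_{\{\Delta N=0\}}$. If $\sigma=a\xi$ throughout, it does not change $\Delta X^c$ either.

Let $s_0^2:=\int_t^{t+h}a_u^2\,du$. Use $s_0^{-2}\int_t^ua_r^2\,dr\in[0,1]$ as a new, nonrandom clock, and divide the modified continuous part by $s_0$. The resulting process satisfies the hypotheses of Lemma \ref{L1} with exponent $\alpha'$ and $\eta=Ch^{\alpha'}$. Here $v$ is the square of the stopped $\xi$, and $\tau$ is the first jump of the modified counting process. Taking $y_0=2R$ gives a relative error $O(h^{\alpha'}R^2)$. Since $s/s_0=1+O(h^H)$, rescaling by $s$ instead of $s_0$ adds a relative error $O(h^HR^2)$ on $[-R,R]$. Both errors are $O(\delta)$.

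For $1\le y\le R$, the exponential inequality bounds the probability that the modified $|Y|$ is at least $y$ by
\[
2\exp\Big(-\frac{(ys/s_0-\eta)^2}{2(1+\eta)}\Big)\le Ce^{-y^2/2}.
\]
This gives the tail bound and shows that the mass outside $[-R,R]$ is negligible.

(ii) By the independence of the jump sizes,
\begin{equation}\label{q}
q(y)=s\sum_{k\ge1}\Ex_t\big[f^{*k}(s(y-Y));\ \Delta N=k\big].
\end{equation}
As $f^{*k}\le K_1$ and $\Ex_t\Delta N=h\bar\lambda$, we get $q\le C\phi(x)$.

Now let $\epsilon>0$ be arbitrary and let $\lambda^*:=\sup_{[t,t+h]}\lambda$. The norm $\|\Delta N\|_2$ is bounded, because $\Ex_t(\Delta N-\int_t^{t+h}\lambda_u\,du)^2=h\bar\lambda$. Splitting according to whether $\lambda^*\le h^{-\epsilon}$ gives
\[
\Ex_t[\Delta N(\Delta N-1)]=2\,\Ex_t\int_t^{t+h}(N_{u-}-N_t)\lambda_u\,du\le2h\,\Ex_t[\lambda^*\Delta N]=O(h^{2-\epsilon}).
\]
Hence $\Px_t(\Delta N\ge2)=O(h^{2-\epsilon})$ and $\Px_t(\Delta N=1)=h\bar\lambda+O(h^{2-\epsilon})$.

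By BDG, $|Y|\le h^{-\epsilon}$ outside an event of negligible probability. For $0\le y\le R$ we then have, for a.e.\ $y$,
\[
f(s(\pm y-Y))=f(0\pm)+O(h^{\beta(1/2-\epsilon)}),
\]
provided that $f(0+)=f(0-)$ or $|Y|<y$. If $f(0+)\ne f(0-)$, the tail bound in (i) applies and gives $\Px_t(|Y|\ge x-1)\le h^{3/2-o(1)}=O(h\delta)$. Taking $\epsilon$ small and using \eqref{defx} proves (ii).

(iii) On $[0,x-1]$ we have $\phi(y)\ge e^{x-1/2}\phi(x)$, while $q\le C\phi(x)$. On $[x-1,R]$,
\[
G(y)=2\phi(x)(1+O(\delta))-2\phi(y)(1+O(\delta)).
\]
The claims follow because $\phi$ decreases on $[0,\infty)$, $\phi(x\mp\delta)/\phi(x)=1\pm x\delta(1+o(1))$, and $x\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Fix $\alpha$ as in Lemma \ref{L2}. Given $(W',\gamma,\sigma,N)$ and the jump sizes, $\Delta X/s$ is normal with some mean $M$ and variance $V=(1-\rho^2)s^{-2}\int_t^{t+h}\sigma_u^2\,du$. We have $\xi\ge1/2$ on an initial fraction $\min\{1,(2[\xi]_\alpha)^{-1/\alpha}\}$ of the interval, so all moments of $1/V$ are bounded by \eqref{kolm}. Thus
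\[
p_0(y):=\Ex_t[g_V(y-M);\Delta N=0],\qquad q(y)=\Ex_t[g_V(y-M);\Delta N\ne0]
\]
are smooth with bounded derivatives, and $\ell'(y)=w(q(y)+q(-y))-p_0(y)-p_0(-y)$.

Averaging Lemma \ref{L2}(i) over intervals of length $h^m$, with $m$ arbitrary, shows that $p_0=(1+O(\delta))\phi+O(h^\infty)$ uniformly on $\mathbb R$. As in Lemma \ref{L2}(iii), it follows that $\ell'<0$ on $[0,x-\delta]$ and $\ell'>0$ on $[x+\delta,R]$.

Choose $b_0$ so that $f(z)+f(-z')\ge\Cz$ for $z,z'\in(0,2b_0]$. For $R\le y\le b_0/s$, restricting \eqref{q} to $\{\Delta N=1,|Y|<R\}$ gives $w(q(y)+q(-y))\ge\phi(x)/2$. Since $p_0(\pm y)$ is negligible there, $\ell'>0$ on this interval too.

It remains to show that $\ell''>0$ on $I:=[x-1,x+1]$, where $\phi=h^{3/2+o(1)}$. For every $\epsilon\in(0,1)$ we have $|g_V''|\le C_\epsilon V^{-1-\epsilon/2}g_V^{1-\epsilon}$. H\"older's inequality gives $|p_0''|\le C_\epsilon p_0^{1-\epsilon}$ and $|q''|\le C_\epsilon q^{1-\epsilon}$. Hence $e(y):=\ell'(y)-2(\phi(x)-\phi(y))$ satisfies
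\[
\sup_I|e|\le h^{3/2+\alpha-o(1)},\qquad\sup_I|e''|\le h^{3/2-o(1)}.
\]
By Taylor's formula, $\sup_I|e'|\le2d^{-1}\sup_I|e|+d\sup_I|e''|$ for $0<d\le1$. With $d=h^{\alpha/2}$, we obtain $\ell''(y)=2y\phi(y)+e'(y)>0$ on $I$.

So $\ell'$ has exactly one zero in $[0,b_0/s]$, where it changes from negative to positive. This zero is the unique global minimizer. Indeed, beyond $R$ the loss can decrease only by a negligible amount, whereas $\ell(R)-\ell(x+\delta)\ge\delta\phi(x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Let $\tilde\ell(y):=\int_{|z|>y}p+w\int_{|z|\le y}q$. By Lemma \ref{L2}, $\sup|\ell-\tilde\ell|$ is negligible and $\tilde\ell'=G$ a.e.

(a) By Lemma \ref{L2}(iii), $\tilde\ell(y)\ge\min_{[x-\delta,x+\delta]}\tilde\ell+\delta^2\phi(x)$ whenever $|y-x|\ge2\delta$. The same therefore holds for $\ell$, with half the margin. Since $\ell$ is lower semicontinuous, it attains its infimum, and all minimizers lie within $2\delta$ of $x$.

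(b) Apply Lemma \ref{L2}(iii) and part (a) with a slightly larger exponent, which absorbs the factor $xe^x=h^{-o(1)}$. For $|y-x|\le1$ we get
\[
\ell(y)-\min\ell=2\int_x^y(\phi(x)-\phi(z))\,dz+O(h^\alpha\phi(x)/x).
\]
Substituting $v=\phi(z)/\phi(x)$, so that $dz=-dv/(vz)$, and using $z=x+O(1)$ gives \eqref{excess}. At $y=x\pm1$ the right-hand side is at least $(2-o(1))\phi(x)$. The last claim then follows from the monotonicity of $\tilde\ell$ on each side of $[x-\delta,x+\delta]$.

(c) Now $wq=(1+O(\delta))\phi(x)$ on all of $[-R,R]$. Integrating this and the estimate for $p$, and using (b) at $y=x$, gives the minimal loss. The loss of any $F$ is at least $\int\min\{p,wq\}-O(h^\infty)$, and
\[
\tilde\ell(x)-\int\min\{p,wq\}=\int_{|z|>x}(p-wq)^++\int_{|z|\le x}(wq-p)^+ .
\]
As in Lemma \ref{L2}(iii), the integrands vanish unless $\big||z|-x\big|\le\delta$, and there they are $O(\delta\phi(x))$. The difference is therefore $O(\delta^2\phi(x))$.
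\end{proof}

For Section \ref{s3}, we use that all $L^p$ norms, $1\le p<\infty$, are equivalent on $\mathcal P_j$, with constants depending only on $p$ and $j$ (Janson, 1997, Theorem 5.10). Let $Y=\sum_{j\ge0}F_j$ be the chaos expansion of $Y$, and let $\Lambda:=\int_t^{t+h}\lambda_u\,du$. Chaos projections preserve adaptedness, and stochastic integration raises the chaos order by one. Hence Assumption \ref{A3} gives
\begin{equation}\label{chaos}
F_0=O(h^{1/2}),\qquad\Big\|\sum_{i>j}F_i\Big\|_2=O(h^{jH})\quad(j\ge1),\qquad\|\Lambda-h\bar\lambda\|_2=O(h^{1+H}).
\end{equation}
The martingale part of $Y$ has variance one, and its drift part is within $O(h^{1/2+H})$ of $F_0$ in $L^2$. Consequently,
\begin{equation}\label{mu2}
\mu_2=\Ex_tY^2-1=O(h^{1/2+H}),\qquad\|F_1\|_2=1+O(h^{2H}).
\end{equation}
The variable $Z:=F_1/\|F_1\|_2$ is standard normal, and $\|Y-Z\|_2=O(h^H)$. Since $\mu_{j,k}=\Ex_t[\He_j(Y)e^{-\Lambda}\Lambda^k]/k!$, we deduce from \eqref{chaos} that
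\begin{equation}\label{mujk}
\mu_{j,k}=O(h^k),\qquad\text{and, for }j\ge1,\qquad\mu_j=O(h^H),\quad\mu_{j,0}=\mu_j+O(h^{1+H}),\quad\mu_{j,1}=O(h^{1+H}).
\end{equation}

\begin{lemma}\label{L3}
Under Assumptions \ref{A1}--\ref{A3}, for every $m$ there is $D_0$ such that, for each fixed $D\ge D_0$ and $k\ge0$,
\[
\sup_y\Big|\Px_t(Y\le y,\Delta N=k)-\int_{-\infty}^{sy}\phi_k^D\Big|=O(h^m).
\]
\end{lemma}

\begin{proof}
For $k\ge m$ both terms are $O(h^m)$, so it suffices to find $D_0$ for a fixed $k$. Put $\Pi:=e^{-\Lambda}\Lambda^k/k!$ and $m':=m+1$.

Let $\tilde Y$ and $\tilde\Lambda$ be the projections of $Y$ and $\Lambda$ on $\mathcal P_n$. Let $\tilde\Pi$ be the Taylor polynomial of degree $n$ of $z\mapsto e^{-z}z^k/k!$, evaluated at $\tilde\Lambda$. Both $\Lambda$ and $\tilde\Lambda$ are $O(h)$ in every $L^p$, and interpolation between $L^2$ and $L^6$ gives $\|\Lambda-\tilde\Lambda\|_4=O(h^{nH/4})$. We can thus fix $n$ so that
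\begin{equation}\label{approx}
\|Y-\tilde Y\|_2+\|\Pi-\tilde\Pi\|_2=O(h^{2m'}).
\end{equation}
Expand these variables using an orthonormal basis of the first chaos that begins with $Z$. This gives $\tilde Y=Z+\mathsf T(Z)$ and $\tilde\Pi=\mathsf P(Z)$, where $\mathsf T$ and $\mathsf P$ are polynomials of bounded degree whose random coefficients are jointly independent of $Z$. By orthogonality and the equivalence of norms, the coefficients of $\mathsf T$ are $O(h^H)$ and those of $\mathsf P$ are $O(1)$ in every $L^p$. Outside an event of negligible probability, determined by the coefficients, we have $|\mathsf T|+|\mathsf T'|\le h^{H/2}$ on the complex disc $|z|\le2R$.

Fix such coefficients and a real $y$ with $|y|\le R+1$. Let $\Psi(z):=\int_{-\infty}^z\mathsf P\phi$. This entire function is bounded on $|\operatorname{Im}z|\le1$ by $C|\mathsf P|$, where $|\mathsf P|$ denotes the largest absolute coefficient. By Lagrange's theorem (Whittaker and Watson, 1927, \S7.32), for $|\theta|<h^{-H/2}$ the equation $z+\theta\mathsf T(z)=y$ has exactly one root $z_\theta$ in $|z-y|<1$, and
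\[
\Psi(z_\theta)=\Psi(y)+\sum_{i\ge1}\frac{(-\theta)^i}{i!}\big(\mathsf T^i\mathsf P\phi\big)^{(i-1)}(y).
\]
By Cauchy's estimate, the coefficient of $\theta^i$ is at most $C|\mathsf P|h^{iH/2}$ in modulus. The root $z_1$ is real, and for real $|z|\le2R$ the inequality $z+\mathsf T(z)\le y$ is equivalent to $z\le z_1$. The region $|Z|>2R$ contributes negligibly. Truncating the series at $i_0\ge2m'/H$ and averaging over the coefficients, we obtain
\[
\Ex_t[\tilde\Pi;\tilde Y\le y]=\int_{-\infty}^yP\phi+O(h^{m'}),\qquad
P\phi:=\sum_{i=0}^{i_0}\frac{(-1)^i}{i!}\big(\Ex_t[\mathsf T^i\mathsf P]\,\phi\big)^{(i)}.
\]
Here $P$ is a polynomial with bounded coefficients, whose degree is at most some $D_0$ not depending on $h$.

The last integral is Lipschitz in $y$, and $\Px_t(|Y-\tilde Y|>h^{m'})=O(h^{2m'})$. Since $0\le\Pi\le1$, it follows from \eqref{approx} that
\[
\Px_t(Y\le y,\Delta N=k)=\Ex_t[\Pi;Y\le y]=\int_{-\infty}^yP\phi+O(h^{m'})
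\]
for $|y|\le R$. By the tail bound in Lemma \ref{L2}(i), this extends to all $y$.

Finally, integrate $\He_j$ by parts on $[-R,R]$. The tails are negligible by the Cauchy--Schwarz inequality, so $\mu_{j,k}=\int\He_jP\phi+O(h^{m'}R^j)$. For $D\ge D_0$ we have $P=\sum_{j\le D}\big(\int\He_jP\phi\big)\He_j/j!$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Define
\[
\ell_D(y):=\int_{|z|>sy}\phi^D_0+w\sum_{k=1}^D\int_{|z|\le sy}\phi^D_k*f^{*k}.
\]
Conditioning on the jump sizes, and using Lemma \ref{L3} and $\Px_t(\Delta N>D)=O(h^{D+1})$, we get $\sup|\ell-\ell_D|=O(h^{2m+2})$ for large $D$. Equation \eqref{fixed} says that $\ell_D'(B/s)=0$.

On $I:=[x-1/x,x+1/x]$ we have $\phi(y)\asymp\phi(x)\asymp sh$. By \eqref{mujk}, the first term of $\ell_D$ has second derivative $2y\phi(y)(1+o(1))$ on $I$. The second derivative of the remaining terms is at most $Cs^2\sum_{k\ge1}\|(\phi_k^D)'\|_{L^1}=O(sh)$. Thus $\ell_D''\ge cx\phi(x)$ on $I$. By \eqref{excess}, at both endpoints of $I$ the loss exceeds its minimum by at least $c\phi(x)/x$. Hence $\ell_D$ has exactly one critical point $y_D$ in $I$. Any minimizer $y^*$ of $\ell$ lies in $I$ by Theorem \ref{T2}(a), and
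\[
\tfrac12cx\phi(x)(y^*-y_D)^2\le\ell_D(y^*)-\ell_D(y_D)\le2\sup|\ell-\ell_D|.
\]
This proves the first assertion.

We next estimate the moments. Replacing $Y$ by $F_0+\dots+F_4$ changes $\mu_j$ by $O(h^{4H})$. This sum equals $Z+\Theta_e+\Theta_o$, where
\[
\Theta_e:=F_0+F_2+F_4=O(h^H),\qquad\Theta_o:=F_1-Z+F_3=O(h^{2H})
\]
in every $L^p$. Under $\mathbf W\mapsto-\mathbf W$, the variable $\Theta_e$ is even, while $Z$ and $\Theta_o$ are odd. Expanding $\He_j$ around $Z$ and discarding the odd terms gives, for even $j\ge2$,
\begin{equation}\label{even}
\mu_j=j\,\Ex_t[\He_{j-1}(Z)\Theta_o]+\binom j2\Ex_t\big[\He_{j-2}(Z)(F_0+F_2)^2\big]+O(h^{4H}).
\end{equation}
In the same way,
\begin{equation}\label{mu3}
\mu_3=6c_2+O(h^{3H}),\qquad c_2:=\tfrac12\Ex_t[F_2\He_2(Z)]=O(h^H).
\end{equation}
By \eqref{even}, $\mu_4=O(h^{2H})$. By orthogonality of the chaoses, the first term of \eqref{even} vanishes for $j\ge6$ and the second for $j\ge8$. As a polynomial in $Z$ with independent coefficients, $F_0+F_2$ is quadratic with nonrandom leading coefficient $c_2$. So for $j=6$ the second term equals $15\cdot24\,c_2^2$. Therefore $\mu_6=10\mu_3^2+O(h^{4H})$, and $\mu_j=O(h^{4H})$ for even $j\ge8$.

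Now take $m=2$ and $D\ge6$ large, and put $Q:=\mu_3^2\He_6/72+\mu_4\He_4/24$. Multiply \eqref{fixed} by $s/2$ and evaluate at $B=sy$, $y=y_D$. By \eqref{mu2}, \eqref{mujk}, and $\mu_{0,0}=1+O(h)$, the left-hand side is
\[
\phi(y)\big[1+Q(y)+O(h^{1/2+H}x^2+h^{3H})\big].
\]
Since $f$ is bounded and $C^2$ near $0$, we have $|f(z)-f(0)-f'(0)z|\le Cz^2$ for all $z$. Using also $\mu_{0,1}=h\bar\lambda+O(h^2)$, the right-hand side is
\[
ws\big[f(0)\mu_{0,1}-f'(0)s\mu_{1,1}+O(h^2x^2)\big]=\phi(x)\big[1+O(h^{1/2+H}x^2)\big].
\]
Taking logarithms gives $(y^2-x^2)/2=Q(y)+O(h^{1/2+H}x^2+h^{3H})$. In particular, $y-x=O(h^{2H}x^5)$, so both $(y-x)^2$ and $Q(y)-Q(x)$ are $O(h^{3H})$. This proves \eqref{third}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C}}]
In $L^2$, we have
\[
F_2=\frac{\varsigma}{\sqrt h}\int_t^{t+h}\!\!\int_t^u(u-r)^{H-\frac12}dW'_r\,dW_u+o(h^H),\qquad
\He_2(Z)=\frac2h\int_t^{t+h}(W_u-W_t)\,dW_u+o(1).
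\]
The It\^o isometry gives $c_2\sim\rho\varsigma h^H/((H+\frac12)(H+\frac32))$. By \eqref{third} and \eqref{mu3}, $B^*_{t,h}-B^{*2}_{t,h}\sim s\,c_2^2x^5/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P}}]
(i) If $r\le u/2$, then $\|\sigma_u-\sigma_r\|_p\le Cu^H$. If $u/2<r<u$, then $\|\sigma_u-\sigma_r\|_p\le Cu^{H-1/2}(u-r)^{1/2}$. Both bounds are $O((u-r)^H)$, so Assumption \ref{A1} holds. Since $\sigma_u\in\mathcal P_2$, Assumptions \ref{A1} and \ref{A3} both hold with $H/2$ in place of $H$, and we apply \eqref{third} and \eqref{even} with that exponent.

By symmetry, $F_0=F_2=0$ and $\mu_3=0$. Moreover,
\[
F_3=\frac1s\int_0^hu^{H-1}(W_u^2-u)\,dW_u,\qquad\He_3(Z)=\frac3{h^{3/2}}\int_0^h(W_u^2-u)\,dW_u+o(1)\quad\text{in }L^2.
\]
Thus \eqref{even} gives $\mu_4\sim24h^H/(H+2)$, and the claim follows from \eqref{third}.

(ii) Here $Y$ is standard normal and independent of $N$. By \eqref{q}, the first-order condition at a minimizer $y=x+O(h^\alpha)$ reads
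\[
\frac{\phi(y)}{\phi(x)}=\frac{\Ex[f(s(y-Y))+f(s(-y-Y))]}{2f(0)}+O(h)=1+(1+o(1))\frac{(sx)^\beta}{f(0)}.
\]
Hence $y-x\sim-(sx)^\beta/(xf(0))$.

(iii) On $\{\Delta N=0\}$, the density of $\Delta X/\sqrt h$ at $y=\sqrt{\theta R}$, for fixed $\theta>0$, is
\[
e^{-2h}\phi(y)+he^{-h}\int_0^1e^{-hu}g_{u+c^2(1-u)}(y)\,du=h^{\min\{\theta/2,\ 1+\theta/(2c^2)\}+o(1)}.
\]
This density decreases in $|y|$ and has negligible mass outside $[-R,R]$. On $\{\Delta N\ne0\}$, the density is of exact order $h^{3/2}$ on $[-R,R]$. The two exponents cross at $\theta=\max\{3,c^2\}$, and we conclude as in Theorem \ref{T2}(a).

(iv) Let $p$ now be the density of $\Delta X^c$ and $q:=\sum_{k\ge1}h^kp*f^{*k}/k!$, so that $L'_{0,h}=2e^{-h}(wq-p)$. Quasi-convexity would imply $p\le wq$ beyond $B^*_{0,h}$. The function $\psi(z):=\min\{e^z,M\}$ satisfies $\psi(z+z')\le e^{|z'|}\psi(z)$. We would thus get
\[
\int\psi p\le e^{B^*_{0,h}}+w\big(e^{h\Ex e^{|\zeta_1|}}-1\big)\int\psi p\le e^{B^*_{0,h}}+\frac12\int\psi p.
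\]
Letting $M\to\infty$ gives $\Ex\exp(\frac12\int_0^h\sigma_u^2\,du)=\Ex e^{\Delta X^c}<\infty$. This is false, since by Jensen's inequality $\int_0^h\sigma_u^2\,du$ dominates a lognormal variable.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
\emph{Upper bound.} For $i<k$ the loss is $O(h^{3/2}R)$, so these indices contribute $O(h^{1/2}R^{3/2})$ to $\mathcal E$. Fix $i\ge k$ and write $t=t_i$.

Let $\Xi$ be the $H/2$-H\"older seminorm of $\sigma$ on $[t,t+h]$, and fix an integer $j\ge6/H$. By the unconditional version of \eqref{kolm}, there are constants $c_p$ such that
\[
\Px(\Ex_t\Xi^p>c_p)\le c_p^{-j}\,\Ex\,\Xi^{pj}\le2^{-p}h^3\qquad\text{for all }p\in\mathbb N.
\]
Thus, outside an $\mathcal F_t$-event of probability at most $h^3$, Assumption \ref{A1} holds with $a\equiv\sigma_t$, exponent $H/2$, and fixed constants. There, $\bar\sigma=\sigma_t+O(h^{H/2})$.

Outside an event of negligible probability, the window defining $\hat\sigma_i$ contains at most $R$ jumps and all its continuous increments are bounded by $\sqrt h\,R$. Then $\hat\sigma_i^2$ is within $R^3/k$ of $(kh)^{-1}\sum_j(\Delta_jX^c)^2$, the sum being over that window. By It\^o's formula and BDG, the latter is within $O(k^{-1/2}+(kh)^H)=O(h^{H/2})$ of $\sigma_t^2$ in every $L^p(\Px)$. Hence $\hat\sigma_i/\bar\sigma=1+O(h^{H/3})$ with probability $1-O(h^3)$. In that case $y:=\hat B_i/s$ satisfies
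\[
\frac{\phi(y)}{\phi(x)}=\frac{\hat\nu_i}{\nu}\big(1+O(h^{H/4})\big),\qquad|y-x|=O\Big(\frac{\log R}{x}\Big).
\]
As the loss is bounded by $1+w$, formula \eqref{excess} gives, for some $c>0$,
\begin{equation}\label{step}
\Ex\big[L_{t,h}(\hat B_i)-\inf L_{t,h}\big]\le Ch^{3/2}R^{-1/2}\big(\Ex S(\hat\nu_i/\nu)+h^c\big).
\end{equation}

For $t<1$, $S(\hat\nu_i/\nu)$ is bounded. For $t\ge1$ it is at most $S(\tilde\nu_i/\nu)$. Let $b=b_i$, so that $bt\ge1$, and let $\mathcal N$ be the count in the definition of $\tilde\nu_i$. By the exponential inequality, $|\Delta_jX^c|\le b/2$ except with negligible conditional probability. Assumption \ref{A2} therefore shows that, given the past, each increment is counted with probability $2\nu bh(1+O(b^\beta))$, where the bound is nonrandom. The martingale variance formula gives
\[
\Ex(\tilde\nu_i/\nu-1)^2\le C\big(b^{2\beta}+(bt)^{-1}\big).
\]
We have $S(z)\le C(z-1)^2$ for $z\ge1/4$. If $\tilde\nu_i/\nu<1/4$, then $\mathcal N\le\nu bt/2$ and $S(\tilde\nu_i/\nu)\le\log(2\nu bt)$. When $b$ is below a fixed constant, the conditional probabilities sum to at least $\nu bt$. Then $\Ex e^{-\mathcal N}\le e^{-(1-1/e)\nu bt}$, and so $\Px(\mathcal N\le\nu bt/2)\le e^{-\nu bt/8}$. Otherwise $t$ is bounded, and so is $\log(2\nu bt)$. In all cases,
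\[
\Ex S(\hat\nu_i/\nu)\le C\big(b^{2\beta}+(bt)^{-1}\big)\le C\big(t^{-\frac{2\beta}{2\beta+1}}+h^{\beta/2}\big).
\]
Summing \eqref{step} over $i$ proves the upper bound, since $2\beta/(2\beta+1)<1$.

\emph{Lower bound.} We use Le Cam's two-point method. Put $\epsilon:=T^{-1/(2\beta+1)}$. Consider the two L\'evy models in $\mathcal M$ with $\gamma=0$, $\sigma=1$, and L\'evy densities $\lambda f$ given by
\[
\nu^0(z):=\tfrac12\mathbf 1_{[-1,1]}(z),\qquad\nu^1(z):=\nu^0(z)+(\epsilon-|z|)_+^\beta .
\]
The Kullback--Leibler divergence between their laws $\Px^1$ and $\Px^0$ on $[0,T]$ is at most $T\int_{-1}^1(\nu^1-\nu^0)^2/\nu^0\le4$. Hence $\int\min\{d\Px^0,d\Px^1\}\ge e^{-4}/2$ (Tsybakov, 2009, Lemma 2.6).

In both models $s=\sqrt h$, and the losses $L^0,L^1$ are nonrandom and do not depend on $t$. For any threshold $B$, the two arguments of $S$ in \eqref{excess} have ratio $1+2\epsilon^\beta$. One of the two values of $S$ is thus at least $c\epsilon^{2\beta}$. Theorem \ref{T2}(b) gives, for every $B\ge0$,
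\[
\sum_{j=0,1}\big(L^j(B)-\min L^j\big)\ge h^{3/2}R^{-1/2}\big(c\epsilon^{2\beta}-Ch^\alpha\big).
\]
Evaluate this at $B=B_i$, integrate against $\min\{d\Px^0,d\Px^1\}$, and sum over $i$. Since each excess loss is nonnegative, the sum of $\mathcal E(\mathbf B)$ over the two models is at least $c\epsilon^{2\beta}-Ch^\alpha$, with new constants. This completes the proof.
\end{proof}

\end{document}
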